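# SEQUENTIAL VERSUS SIMULTANEOUS DIRECT COVERS OF SPARSE HESSIANS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A direct method for approximating a sparse Hessian may resolve overlaps between columns sequentially or simultaneously. We ask how many gradient evaluations the best sequential method can need on a pattern of order $n$, with unknown diagonal, whose columns can be partitioned into $k$ groups forming a simultaneous direct cover. For fixed $k\ge4$ and $n\to\infty$, the answer is asymptotic to $(k-2)\log n/\log^{(k-1)}n$, where $\log^{(j)}$ is the $j$-fold iterated logarithm. For $k=3$ it is asymptotic to $\frac43\log n/\log\log n$. In graph terms, this is the largest 2-ranking number of an $n$-vertex graph with star chromatic number at most $k$. The method also shows that, for fixed $h\ge3$, graphs with no $K_h$ minor have sequential covers with $O(\log n/\log^{(h-1)}n)$ groups. This improves the known $O(\log n)$ bound and matches a known lower bound. An appendix constructs the periodic timetables responsible for the leading constants.

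## 1. Introduction

Let $H$ be the $n\times n$ Hessian of a smooth function, and suppose that certain off-diagonal elements are known to vanish. The remaining elements, including the whole diagonal, are the unknowns. One gradient difference approximates the sum of a chosen group of columns of $H$. A **direct cover** is a family of groups such that every unknown $h_{ij}=h_{ji}$ stands alone in some component of one of these sums. Throughout this paper the groups partition the columns.

McCormick (1981) classified direct covers by the way they treat overlaps, that is, rows in which two columns of one group both have an unknown. In a **sequential** cover (SeqDC) the groups are ordered, and an overlap in row $m$ is permitted only after column $m$ has been evaluated. In a partitioned **simultaneous** cover (PSimDC) there is no such restriction. He separated the two classes with a pattern of Powell and Toint (1979),

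$$
\begin{pmatrix}
1&1&1&1&0&0\\ 1&1&1&0&1&0\\ 1&1&1&0&0&1\\ 1&0&0&1&0&0\\ 0&1&0&0&1&0\\ 0&0&1&0&0&1
\end{pmatrix},
$$

which has a simultaneous cover with three groups but needs four groups sequentially.

We ask how far this example can be pushed. *If $k$ groups suffice simultaneously, how many can be needed sequentially?* Let $f_k(n)$ be the largest size of an optimal SeqDC among patterns of order $n$ that have a PSimDC with at most $k$ groups. We prove that, for fixed $k\ge3$ and $n\to\infty$,

$$
f_k(n)=(\gamma_k+o(1))\,\frac{\log n}{\log^{(k-1)}n},
\qquad
\gamma_k=\begin{cases}4/3,&k=3,\\ k-2,&k\ge4.\end{cases}
\tag{1}
$$

Logarithms are to base 2, and $\log^{(j)}$ denotes the $j$-fold iterate. Each additional simultaneous group thus adds exactly one logarithm to the denominator.

Both kinds of cover have been studied as graph colorings. A PSimDC is a *star coloring* (see Coleman and Moré (1984)). A SeqDC is a *restricted star coloring* (see Gebremedhin et al. (2007)) or, with its order reversed, a *2-ranking*. Karpas, Neiman and Smorodinsky (2015) showed that the worst case of the 2-ranking number is $\Theta(\log n/\log\log n)$ for trees, and is $O(\log n)$ for graphs excluding a fixed minor.

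The closest earlier work is that of Bose, Dujmović, Javarsineh and Morin (2020). They obtained the tight orders $\log n/\log^{(3)}n$ for planar graphs and $\log n/\log^{(t+1)}n$ for treewidth $t$, and sublogarithmic bounds when an apex graph is excluded as a minor. Treewidth $t$ guarantees a star coloring with $\binom{t+2}{2}$ colors (see Albertson et al. (2004)), so their examples give a lower bound on $f_k(n)$ with about $\sqrt{2k}$ iterated logarithms. Their upper bounds rest on tree decompositions and product structure. These are unavailable here, since subdividing every edge of a complete bipartite graph once already gives a graph with a star 3-coloring.

Our upper bound uses only an orientation with bounded out-degree. For this reason it also gives the correct order for $K_h$-minor-free graphs, for which we know of no earlier $o(\log n)$ bound when $h$ is large.

Section 2 translates the two kinds of cover into graph terms, and Section 3 solves a scheduling problem on digraphs. Section 4 deduces the upper bound in (1) and the results on excluded minors. Section 5 proves the lower bound in (1), and Section 6 lists some open questions.

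## 2. Direct Covers as Colorings and Schedules

Let $G$ be the graph whose vertices are the columns and whose edges are the off-diagonal unknowns. Write $N[m]$ for the set consisting of $m$ and its neighbors. The unknowns of row $m$ lie in the columns $N[m]$.

**Simultaneous covers.** Regard the groups as colors. The diagonal can be read directly if and only if the coloring is proper. For each edge $um$, choose a row from which its unknown is read, and write $u\to m$ if it is row $u$. A PSimDC is therefore a proper coloring for which the edges can be oriented so that

> (O) if $u\to m$, then $m$ is the only neighbor of $u$ with the color of $m$.

These are the in-colorings of Albertson et al. (2004). Under (O), the out-neighbors of a vertex have distinct colors, and none of these colors occurs on an in-neighbor. Consequently, *two neighbors of $m$ with the same color both point to $m$.*

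**Sequential covers.** Give each vertex $v$ a real time $t(v)$, and let the groups be the sets of vertices with equal times. The result is a SeqDC if and only if

> (S) whenever $u\ne v$, $t(u)=t(v)$ and $u,v\in N[m]$, we have $t(m)<t(u)$.

Taking $m=u$ shows that adjacent vertices have different times. Equivalently, $G$ is deleted in rounds, subject to the rule

> (S′) if $m$ is present at the start of a round, at most one vertex of $N[m]$ is deleted in that round.

Let $\sigma(G)$ be the least number of distinct times, or rounds. A standard peeling argument gives a first bound, valid for all $k$ and $n$.

**Proposition 1.** If $G$ has $n$ vertices and a PSimDC with $k$ groups, then $\sigma(G)\le4k^3(1+\log n)$.

**Proof.** Out-degrees are at most $k-1$, so in every subgraph at least half the vertices have degree at most $4(k-1)$. Remove all such vertices as one layer, and repeat. Schedule the resulting layers, at most $1+\log n$ in number, in the reverse order of their removal.

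Two vertices $u,v$ of the same layer and color need different times only if they have a common neighbor $m$ that was removed no later than they were. In that case $u\to m$. Given $u$, there are at most $k-1$ choices for $m$, and then at most $4(k-1)$ for $v$. Hence $4k^2$ times suffice for each layer and color. $\square$

## 3. A Scheduling Problem on Digraphs

To improve on Proposition 1, many layers must share the same rounds. We give each vertex a nominal time, and then separate conflicting vertices by moving them earlier. A vertex must move far enough to avoid its competitors at nearby out-neighbors, but not so far that it overtakes a distant out-neighbor. Its $d$ out-arcs can rule out only $d$ scales of displacement, and this is the source of the iterated logarithm.

Fix integers $d,q\ge1$ and reals $\gamma>0$, $C\ge0$. Let $D$ be a loopless digraph with at most $n$ vertices and out-degrees at most $d$, whose vertices carry colors from $\{1,\dots,q\}$. Call a vertex **full** if its out-degree is exactly $d$.

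Each full vertex $u$ is given a set $A(u)$ of integers, unbounded above. Write $\operatorname{next}(A,x)$ for the least element of $A$ greater than $x$. We assume the following rate condition.

> (R) For every directed path $u_j\to\dots\to u_1\to u_0$ of full vertices, $j\ge0$, and every real $x$, the numbers $t_0=\operatorname{next}(A(u_0),x)$ and $t_i=\operatorname{next}(A(u_i),t_{i-1})$ satisfy $t_j\le x+\gamma j+C$.

**Levels.** Define weights by

$$
w(m)=1+\frac1{2d}\sum_{u\to m}w(u). \tag{2}
$$

This system has the form $w=\mathbf 1+Pw$, where $P$ is nonnegative with column sums at most $1/2$. Its solution $w=\sum_{i\ge0}P^i\mathbf 1$ satisfies $1\le w(v)\le2n$. The **level** of $v$ is

$$\delta(v)=\lfloor\log(2n/w(v))\rfloor\in[0,\log 2n],$$

and the **gap** of an arc $u\to m$ is $\delta(u)-\delta(m)$. Gaps may be negative.

**Proposition 2.** For every vertex $m$ and integer $g\ge0$, at most $4d\,2^g$ arcs into $m$ have gap at most $g$.

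**Proof.** The tail $u$ of such an arc has $w(u)>2^{-g-1}w(m)$. By (2), the in-neighbors of $m$ have total weight less than $2d\,w(m)$. $\square$

**Scales.** Fix an integer $Z\ge2$, let $n$ be large, and put

$$
\ell_d=\lfloor\log n\rfloor,\qquad
\ell_{j-1}=\lfloor(1-1/Z)\log\ell_j\rfloor,\qquad
S_j=Z\,(4d^2\,2^{\ell_{j-1}}+1)
$$

for $j=d,\dots,1$. Then $\ell_0<\dots<\ell_d$, and

$$
\ell_0=(1-1/Z+o(1))\log^{(d+1)}n. \tag{3}
$$

Since $S_j=O(\ell_j^{1-1/Z})$ and $\ell_0\le\log\ell_j$, we also have

$$
S_j+C=o(\ell_j/\ell_0),\qquad j=1,\dots,d. \tag{4}
$$

Call $u$ **mobile** if, for some $j\in\{1,\dots,d\}$, no arc leaving $u$ has its gap in $(\ell_{j-1},\ell_j]$. The least such $j$ is the **scale** of $u$. An arc leaving $u$ is then **short** if its gap is at most $\ell_{j-1}$, and **long** if its gap exceeds $\ell_j$.

Every other vertex is **pinned**. A pinned vertex has an out-arc in each of the $d$ intervals. It is therefore full, and all its out-arcs have gaps greater than $\ell_0$. These arcs are also called **long**.

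**Times.** The nominal time of $v$ is $b(v)=\gamma\,\delta(v)/\ell_0$. The **reserved times** of color $c$ are the non-integers $iZ+c/(q+1)$, $i\in\mathbb Z$. Times are assigned in two steps.

1. Take the mobile vertices in order of nondecreasing scale. Give a vertex $u$ of scale $j$ a reserved time of its own color in $[b(u)-S_j,\,b(u)]$. Avoid the time of every previously treated $v$ such that $u$ and $v$ have short arcs to a common vertex.

2. Take the pinned vertices in order of nondecreasing level. Give $u$ the least time in $A(u)$ that exceeds both $b(u)$ and the times of all its pinned out-neighbors.

Step 1 can always be carried out. The short arcs of previously treated vertices have gaps at most $\ell_{j-1}$, so by Proposition 2 at most $4d^2\,2^{\ell_{j-1}}$ times must be avoided. The interval contains at least $S_j/Z$ reserved times of each color, which is more. Step 2 is well defined because the out-neighbors of a pinned vertex have smaller levels.

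**Proposition 3.** Every vertex $u$ satisfies $t(u)\le b(u)+C$.

**Proof.** This is clear if $u$ is mobile. If $u$ is pinned, trace back the constraints that determined its time. We obtain a path $u=u_j\to\dots\to u_0$ of pinned vertices with

$$t(u_0)=\operatorname{next}(A(u_0),b(u_0)),\qquad t(u_i)=\operatorname{next}(A(u_i),t(u_{i-1})).$$

By (R), $t(u)\le b(u_0)+\gamma j+C$. Each gap on the path exceeds $\ell_0$, so $b(u)\ge b(u_0)+\gamma j$. $\square$

**Proposition 4.** If $n$ is large enough, every long arc $u\to m$ has $t(m)<t(u)$.

**Proof.** Suppose that $u$ is pinned. If $m$ is pinned, the claim is part of Step 2. If $m$ is mobile, then $t(m)\le b(m)<b(u)<t(u)$.

Suppose that $u$ is mobile, of scale $j$. By Proposition 3,

$$t(u)-t(m)\ge b(u)-b(m)-S_j-C>\gamma\ell_j/\ell_0-S_j-C,$$

which is positive by (4). $\square$

We can now state what the construction achieves.

**Theorem 1.** Fix $d,q,\gamma,C$, and let $D$ and the sets $A(u)$ be as above, satisfying (R). There is an assignment of times with at most

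$$(\gamma+o(1))\,\frac{\log n}{\log^{(d+1)}n}$$

distinct values, such that any two distinct vertices $u,v$ with $t(u)=t(v)$ satisfy one of the following:

(a) $u$ and $v$ have the same color, and every common out-neighbor has an earlier time;

(b) $u$ and $v$ are full, $A(u)\cap A(v)\ne\emptyset$, and every out-neighbor of either vertex has an earlier time.

The $o(1)$ term is uniform over $D$.

**Proof.** If the common time is an integer, both vertices are pinned, and (b) follows from Proposition 4. Otherwise both are mobile and have the same color. By Step 1, their arcs to a common out-neighbor are not both short, so Proposition 4 gives (a).

All times lie in an interval of length $\Lambda=S_d+\gamma\log(2n)/\ell_0+C$. It contains at most $\Lambda+1$ integers and at most $q(\Lambda/Z+1)$ reserved times. By (3) and (4), the number of values is at most

$$\left(\gamma\,\frac{1+q/Z}{1-1/Z}+o(1)\right)\frac{\log n}{\log^{(d+1)}n}.$$

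Since $Z$ is arbitrary, the theorem follows. $\square$

**Corollary 1.** Fix $d$ and $q$. Every $q$-colored loopless digraph with $n$ vertices and out-degrees at most $d$ has an assignment of $O(\log n/\log^{(d+1)}n)$ times in which any two vertices with equal times satisfy (a).

**Proof.** Let $A(u)$ consist of the integers congruent to the color of $u$ modulo $q$. Then (R) holds with $\gamma=C=q$, and (b) implies (a). $\square$

## 4. Constructing Sequential Covers

Reaching the constant in (1) requires vertices of different colors to share rounds. The next proposition, proved in Appendix 1, supplies suitable sets of times.

**Proposition 5.** Given $k\ge3$ colors, there are a constant $C$ and nonempty periodic sets of integers $A(a,b)$, one for each ordered pair of distinct colors, with the following properties.

(i) $A(a,b)\cap A(a',b)=\emptyset$ whenever $a\ne a'$.

(ii) Let $a_0,\dots,a_{j+1}$ be a sequence of colors in which terms one or two places apart differ, and let $x$ be real. Put $t_{-1}=x$ and $t_i=\operatorname{next}(A(a_i,a_{i+1}),t_{i-1})$. Then $t_j\le x+\gamma_kj+C$.

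**Theorem 2.** For fixed $k\ge3$,

$$f_k(n)\le(\gamma_k+o(1))\,\frac{\log n}{\log^{(k-1)}n}.$$

**Proof.** Take a proper $k$-coloring of $G$ and an orientation satisfying (O). The vertices with no in-neighbor are pairwise nonadjacent, so they can form a final group without violating (S).

Let $D$ be the digraph on the remaining vertices. The out-neighbors of a vertex of $D$ avoid its own color and the color of one of its in-neighbors in $G$. Hence out-degrees in $D$ are at most $d=k-2$.

If $u$ is full and has color $a$, only one color $b$ is left for its in-neighbors in $G$. Put $A(u)=A(a,b)$. Along a path $u_j\to\dots\to u_0$ of full vertices, these pairs have the form $(a_i,a_{i+1})$, where $a_i$ is the color of $u_i$. Moreover $a_{i+1}\ne a_{i-1}$, by (O) applied at $u_i$. Proposition 5(ii) therefore gives (R) with $\gamma=\gamma_k$.

Apply Theorem 1, and let $u\ne v$ be vertices of $D$ with equal times. We must show that they are nonadjacent and that every common neighbor $m$ in $G$ is earlier.

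In case (a), $u$ and $v$ have the same color. They are nonadjacent and both point to $m$, so $m$ belongs to $D$ and is earlier.

In case (b), all out-neighbors of $u$ and $v$ are earlier. Thus $u$ and $v$ are nonadjacent, and we are done unless $m\to u$ and $m\to v$. In that event $u$ and $v$ have different colors $a,a'$ by (O). If $b$ is the color of $m$, then $A(u)=A(a,b)$ and $A(v)=A(a',b)$. These sets are disjoint by Proposition 5(i), contrary to (b). $\square$

For fixed $k$ and $Z$, this converts a given PSimDC into a SeqDC in polynomial time: one solves (2) and makes two greedy passes.

We turn to excluded minors. Here it pays to use many colors and few arcs, since in Corollary 1 the number of colors affects only the constant. We need the following result of Edwards, Kang, Kim, Oum and Seymour (2015).

> (L) For every $h$ there is an integer $s$ such that every nonempty graph with no $K_h$ minor has a vertex of degree at most $h-2$, or an edge both of whose ends have degree less than $s$.

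**Theorem 3.** For fixed $h\ge3$, every $n$-vertex graph $G$ with no $K_h$ minor satisfies

$$\sigma(G)=O\!\left(\frac{\log n}{\log^{(h-1)}n}\right),$$

and this order is best possible.

**Proof.** Dismantle $G$ by repeated use of (L). At each step, either delete a vertex of current degree at most $h-2$ and direct its remaining edges away from it, or delete an edge whose ends have current degree less than $s$ and call it *light*. Out-degrees are at most $h-2$, and each vertex meets fewer than $s$ light edges.

Let $B(m)$ consist of the out-neighbors and light neighbors of $m$, listed in some order. Then $|B(m)|\le p$, where $p=h+s$. We construct a proper coloring, with a number of colors depending only on $h$, in which two neighbors of $m$ with the same color both point to $m$.

First, join each $u$ to every other vertex of $B(u)\cup\bigcup_{m\in B(u)}B(m)$. The resulting graph contains $G$, and each of its subgraphs has average degree at most $2(p+p^2)$. It therefore has a proper coloring $c_0$ with at most $2(p+p^2)+1$ colors. This coloring distinguishes every in-neighbor of $m$ from every member of $B(m)$.

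Next, fix a color class $M$ of $c_0$ and an index $i\le p$. In $G$, contract each $m\in M$ into the $i$th member of $B(m)$, if there is one. Since $M$ is independent, the vertices outside $M$ remain distinct. By (L), the resulting minor is $p$-degenerate and has a proper $(p+1)$-coloring. Pull this back to a coloring $c_{M,i}$ of the vertices of $G$. For every $m\in M$, it distinguishes the $i$th member of $B(m)$ from all the other members.

The product of $c_0$ and all the $c_{M,i}$ is the required coloring. Corollary 1, with $d=h-2$, now gives times satisfying (S), and the upper bound follows.

For each fixed $t\ge1$ and infinitely many $n$, Bose et al. (2020) construct $n$-vertex graphs of treewidth at most $t$ with $\sigma=\Omega(\log n/\log^{(t+1)}n)$. For $t=h-2$, these graphs have no $K_h$ minor. $\square$

The method is not confined to distance two. Call an assignment of times an **$r$-ranking** if every path of length between 1 and $r$ whose ends have equal times contains an earlier vertex. A SeqDC is the case $r=2$.

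**Corollary 2.** Fix $r$ and a graph class of bounded expansion, such as a class excluding a fixed minor. There is a $d$ such that every $n$-vertex graph in the class has an $r$-ranking with $O(\log n/\log^{(d+1)}n)=o(\log n)$ times.

**Proof.** Given a linear order of the vertices, write $u\to m$ if $m\ne u$ and $m$ is the least vertex on some path of length at most $r$ from $u$ to $m$. Zhu (2009) showed that, in a class of bounded expansion, the order can be chosen so that these out-degrees are at most a constant $d$. Color this acyclic digraph properly with $d+1$ colors, and apply Corollary 1.

Suppose that the ends $u,v$ of a path of length at most $r$ have equal times. They have the same color, so neither points to the other. The least vertex of the path is therefore internal and is a common out-neighbor. By (a), it is earlier. $\square$

## 5. Patterns with No Short Sequential Cover

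Our examples are nested, in the manner of the treewidth examples of Bose et al. (2020). The additional tasks are to spend only one color on each stage of nesting, and to force $k-2$ rounds at each step of the innermost stage.

Every vertex will have a color. Every vertex that may receive arcs will also have a different **in-color**, and the pair (color, in-color) is its **type**. Such pairs also appear in the study of star colorings of regular graphs by Shalu and Antony (2022). Call a digraph **legal** if

- for every arc $u\to m$, the color of $u$ is the in-color of $m$; and
- the out-neighbors of each vertex have distinct colors, none of which is its in-color.

The coloring of a legal digraph is proper and satisfies (O), so it is a PSimDC of the underlying graph.

Fix $k\ge4$. A **cell** is a set of $k(k-1)$ vertices, one of each type. A **bundle** consists of the $k-1$ vertices of a cell that have a given in-color. On a digraph made of disjoint cells, a **play** is a sequence of possibly empty deletion rounds that obeys (S′) and deletes at most one vertex of each bundle per round. This extra rule will be enforced later. The digraph **lasts** $T$ rounds if, in every play, some cell is still intact after $T$ rounds.

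Let $N_d(T)$ be the least number of cells in a legal digraph with out-degrees at most $d$ that lasts $T$ rounds.

**Proposition 6.** As $T\to\infty$,

$$\log N_1(T)\le(1+o(1))\,\frac{T\log T}{k-2}.$$

**Proof.** Put $L=\lceil T/(k-2)\rceil$ and $R=2k(k-2)L+1$. A **crown** of a cell is a choice of two vertices from each bundle. A cell has at most $k^{2k}$ crowns.

Build a tree of cells of depth $L$ by attaching $R$ child cells to every crown $K$ of every cell of depth less than $L$. A vertex of type $(a,b)$ in such a child points to one vertex of $K$ that has in-color $a$ and color different from $b$. This is possible because the two vertices of $K$ with in-color $a$ have different colors. The digraph is legal, and its out-degrees are at most 1.

Suppose that a cell of depth $i<L$ is intact after $\tau=(k-2)i$ rounds. After $k-3$ more rounds each of its bundles still has two vertices, so some crown $K$ is intact. Thus all $2k$ vertices of $K$ are present at the start of each of the first $\tau+k-2$ rounds. By (S′), each of these rounds deletes at most $2k$ vertices from the children attached to $K$. The total is less than $R$, so one child is intact after $(k-2)(i+1)$ rounds.

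By induction the digraph lasts $T$ rounds. It has at most $(k^{2k}R)^{L+1}$ cells, which gives the bound. $\square$

**Proposition 7.** For $1\le d\le k-2$, as $T\to\infty$,

$$\log N_d(T)\le(1+o(1))\,\frac{T\log^{(d)}T}{k-2}.$$

**Proof.** We use induction on $d$, starting from Proposition 6. Let $d\ge2$, and put

$$S=\lceil\log T\rceil,\qquad M=\lceil T/S\rceil,\qquad R=k^2MS.$$

Take a legal digraph $\Gamma$ with $N_{d-1}(S)$ cells and out-degrees at most $d-1$ that lasts $S$ rounds.

Begin with one cell, of generation 0. To each cell $Q$ of generation $i<M$, attach $R$ copies of $\Gamma$. All their cells belong to generation $i+1$. Each vertex of these copies receives one new out-arc. If its type is $(a,b)$, choose a color $c\notin\{a,b\}$ not yet used by its out-neighbors, and let it point to the vertex of type $(c,a)$ in $Q$. Such a color exists because $d-1<k-2$. The result is legal, with out-degrees at most $d$.

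Suppose that a cell $Q$ of generation $i<M$ is intact after $iS$ rounds. By (S′), at most $k(k-1)iS<R$ vertices have been deleted from the copies attached to $Q$. Some copy is therefore untouched. The later rounds induce a play on that copy, so one of its cells is intact after $(i+1)S$ rounds. Hence the whole digraph lasts $MS\ge T$ rounds.

Counting cells, we obtain

$$
\log N_d(T)\le(M+1)\bigl(\log R+\log N_{d-1}(S)\bigr)
\le O(T)+(1+o(1))\,\frac{T\log^{(d-1)}S}{k-2}.
$$

Since $\log^{(d-1)}S\sim\log^{(d)}T\to\infty$, the claim follows. $\square$

Three colors require a different idea. We use two trees that run through the colors in opposite directions and periodically obstruct each other.

**Proposition 8.** For every $L\ge1$ there is a graph $G$ with a PSimDC of at most three groups and with $\sigma(G)\ge4L/3$. As $L\to\infty$, its order $N$ satisfies $\log N\le(1+o(1))L\log L$.

**Proof.** Put $T=2L$ and $R=2T+1$, and take the complete $R$-ary tree with depths $0,\dots,L-1$. Colors are residues modulo 3. For each node $x$ of depth $i$, create a vertex $u_x$ of type $(i-1,i)$ and a vertex $v_x$ of type $(1-i,-i)$. For each child $y$ of $x$, add the arcs $u_y\to u_x$ and $v_y\to v_x$.

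Whenever $x$ and $y$, possibly equal, lie on a common branch at depths $i$ and $j$ with $i+j\equiv0\pmod3$, add $T$ new vertices of color $i$. Each of these **guards** points to $u_x$ and $v_y$, whose types are $(i-1,i)$ and $(i+1,i)$. The digraph is legal and has at most $(2+2LT)R^L$ vertices.

Consider a SeqDC with $s$ rounds. We may assume that $s\le T$, since otherwise there is nothing to prove. While a guarded pair is present, at most one of its guards is deleted per round. If both members of the pair were deleted in the same round, a guard would be present at the start of that round, violating (S′). So the members of a guarded pair have different times.

By (S′), at most $T$ children $y$ of a node $x$ have $t(u_y)\le t(u_x)$, and at most $T$ have $t(v_y)\le t(v_x)$. Since $R>2T$, there is a branch along which the times of the $u$'s strictly increase, and so do those of the $v$'s.

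Let $z$ count how many of the $2L$ vertices on this branch have been deleted. A round increases $z$ by at most 2. If it increases $z$ by 2, it deletes a $u$ of depth $i$ and a $v$ of depth $j$, where $i+j$ is the old value of $z$. That value is then not divisible by 3. Checking the three residues shows that

$$z+\tfrac12\,(z\bmod3)$$

increases by at most $3/2$ in every round. It starts at 0 and ends at $2L$ or more, so $s\ge4L/3$. $\square$

**Theorem 4.** For fixed $k\ge3$,

$$f_k(n)\ge(\gamma_k-o(1))\,\frac{\log n}{\log^{(k-1)}n}.$$

Together with Theorem 2, this proves (1).

**Proof.** Fix $\varepsilon\in(0,1)$ and let $n$ be large. Isolated vertices may be added freely, so it suffices to find examples with at most $n$ vertices. For $k=3$, use Proposition 8 with $L=\lfloor(1-\varepsilon)\log n/\log\log n\rfloor$.

For $k\ge4$, put

$$T=\left\lfloor(1-\varepsilon)(k-2)\,\frac{\log n}{\log^{(k-1)}n}\right\rfloor,$$

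and take a legal digraph with $N_{k-2}(T)$ cells that lasts $T$ rounds. For each bundle, of in-color $b$ say, add $T$ guards of color $b$ that point to all its vertices. The digraph remains legal. Let $G$ be its underlying graph.

Suppose that a SeqDC of $G$ deletes two vertices of a bundle in round $\tau\le T$. Each earlier round deleted at most one guard of that bundle, so a guard is still present, contrary to (S′). The first $T$ rounds therefore induce a play on the cells. Some cell survives them, and so $\sigma(G)>T$.

The graph has at most $(k^2+kT)N_{k-2}(T)$ vertices. Since $T\le\log n$ for large $n$, Proposition 7 bounds the logarithm of this number by $(1-\varepsilon+o(1))\log n$. Thus $G$ has at most $n$ vertices. $\square$

## 6. Conclusions and Further Questions

When the size of a partitioned simultaneous cover is fixed, (1) determines the worst-case size of an optimal sequential cover, including the leading constant. That size is always $o(\log n)$, but no single iterated logarithm describes the saving for all $k$.

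Our error terms decay extremely slowly, and they are not uniform in $k$. For moderate $n$, the explicit bound of Proposition 1 is more informative. How does $f_k(n)$ behave when $k$ grows with $n$? In particular, is a cubic dependence on $k$ ever necessary?

Theorem 3 identifies the number of iterated logarithms when a complete graph is excluded as a minor. What is this number for an arbitrary excluded minor? For $r$-rankings, the number supplied by Corollary 2 grows with $r$, and we do not know whether the bound of Theorem 3 holds for every fixed $r$.

## Appendix 1. Periodic Timetables

**Proof of Proposition 5.** Call $t_i-t_{i-1}$, for $i\ge1$, the **wait** on the step from $(a_{i-1},a_i)$ to $(a_i,a_{i+1})$. By periodicity $t_0-x$ is bounded. For (ii), it therefore suffices to show that $j$ successive waits total at most $\gamma_kj+O(1)$.

**Case 1: $k=3$.** Let $A(1,b)$ be the odd integers, $A(2,b)$ the multiples of 4, and $A(3,b)$ the integers congruent to 2 modulo 4. Property (i) is clear.

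A sequence as in (ii) runs cyclically through the three colors. Starting from color 2 at time 0, the order $2,3,1,2$ gives the times $0,2,3,4$, and the order $2,1,3,2$ gives $0,1,2,4$. After the first occurrence of color 2, every three steps thus take four units of time.

In the remaining cases put $p=k-1$. We choose labels $\varphi(a,b)\in\mathbb Z_p$ that are distinct for each fixed $b$, and let $A(a,b)$ be the residue class $\varphi(a,b)$. Then (i) holds. Each wait lies in $\{1,\dots,p\}$ and is congruent to the new label minus the old one.

Call $(b,c)$ **symmetric** if $\varphi(b,c)=\varphi(c,b)$. A step from $(a,b)$ into a symmetric pair $(b,c)$ has wait at most $p-1$, because $a\ne c$ implies $\varphi(a,b)\ne\varphi(c,b)$.

**Case 2: $k$ even.** Take a proper edge coloring of $K_k$ with the elements of $\mathbb Z_p$, and let $\varphi(a,b)$ be the label of the edge $ab$. All pairs are symmetric, so every wait is at most $p-1=k-2$.

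**Case 3: $k\ge5$ odd.** Write $p=2m$, where $m\ge2$, and identify the colors with $\mathbb Z_{2m}\cup\{\infty\}$. We use an even starter of the kind familiar from one-factorizations. Let $F$ consist of the pairs

$$
\{-i,\,i\}\quad(1\le i\le\lfloor(m-1)/2\rfloor),\qquad
\{m+1-i,\,m+i\}\quad(1\le i\le\lfloor m/2\rfloor),\qquad
\{\lceil m/2\rceil,\,\infty\}.
$$

These pairs are disjoint and cover every color except 0. The finite pairs have the differences $1,\dots,m-1$, once each. Hence the translates $F+i$, $i\in\mathbb Z_{2m}$, partition the edges of $K_k$ other than the edges $\{z,z+m\}$.

Give both orientations of each edge of $F+i$ the label $i$, and put $\varphi(i+m,i)=i$. Since $F+i$ misses only the color $i$, the labels $\varphi(a,b)$ are distinct for each fixed $b$.

Call a pair of the form $(z+1,z)$ **descending**. Since $\{m,m+1\}\in F$, such a pair is symmetric and has label $z-m$. We make two observations.

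1. A wait of $p$ can occur only on a step into a non-symmetric pair, that is, into some $(i+m,i)$. The preceding pair then has second entry $i+m$ and label $i$. It is therefore the descending pair $(i+m+1,i+m)$.

2. A step into a descending pair $(z+1,z)$ has wait at most $p-1$. If equality holds, the preceding pair has second entry $z+1$ and label $z-m+1$. It is therefore the descending pair $(z+2,z+1)$.

Reading backward from a wait of $p$, we thus meet only waits of $p-1$ until we reach either the start of the sequence or a wait of at most $p-2$. Between any two waits of $p$ there is consequently a wait of at most $p-2$. So $j$ successive waits total at most $(p-1)j+1=(k-2)j+1$. $\square$
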